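# The covariance functions that a multi-resolution lattice model can approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-resolution lattice model known as LatticeKrig writes a planar random field as a sum of independent levels, each an expansion in compactly supported basis functions with spatial autoregressive coefficients. This paper determines which stationary covariances it can approximate when the weights, range parameters and number of levels are all free. Each level is normalized to constant variance, and the lattices extend over the plane so that there are no edge effects. The basis function may be any nonnegative, Lipschitz, compactly supported function whose translates cover the plane. A dimension count shows that the levels cannot cancel one another's lattice artifacts. As a result, on a square at least two coarse cells wide, the continuous stationary limits are exactly the scale mixtures of the Whittle covariance. A Matérn covariance is attainable if and only if its smoothness satisfies $\nu\le1$, however smooth the basis. For $\nu<1$ the best uniform error with $L$ levels is $\exp(-2\pi\sqrt{\nu L})$ up to powers of $L$, which decays more slowly than any power of the number $m$ of basis functions. For $\nu=1$ and the standard Wendland basis it is $m^{-1/2}$ up to logarithms. A higher order autoregression raises the smoothness limit, and placing several fields on one lattice restores a polynomial rate for $\nu<1$.

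*Keywords:* LatticeKrig, Matérn covariance, Scale mixture, Markov random field, Stationarity, Multi-resolution

## 1 Introduction

Basis function models make spatial prediction feasible for large data sets, and they are often justified by their ability to mimic familiar covariance functions. The multi-resolution (MR) model of Nychka et al. (2015) is a prominent example. It represents a field as

$$g(\boldsymbol x)=\sum_{l=1}^L g_l(\boldsymbol x), \tag{1}$$

where the $g_l$ are independent and the lattice spacing is halved from each level to the next. Level $l$ has a variance $\alpha_l$, and its coefficients follow a spatial autoregression (SAR) with parameter $\kappa_l$.

Nychka et al. give two kinds of evidence for the flexibility of (1). Their Theorem 4.1 replaces the lattice by a continuous convolution and shows that geometric weights reproduce the order of decay of the Matérn spectrum, including for smoothness well above one. They also optimize $\{\alpha_l\}$ and $\{\kappa_l\}$ numerically in the discrete model, and obtain close fits to the exponential covariance, the Whittle covariance and a mixture of two exponentials. It is natural to ask what this optimization can achieve in principle. Which stationary covariances are limits of the discrete model, and how many levels does a given accuracy require?

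A level with small $\kappa_l$ is close to a Whittle field, so mixtures of Whittle covariances are limits. Any other limit would have to draw on the shape of the basis function. A level that displays this shape also displays its lattice, but one might hope that the artifacts of many levels cancel. Our main result, Theorem 3.1, is a quantitative proof that they do not. It identifies the set of limits, and it turns out that all three numerical examples above lie in this set, while no nonconstant differentiable field does. It also leads to matching upper and lower bounds on the error.

Several lines of earlier work are close. The link between the SAR and the Whittle field is developed in Lindgren et al. (2011), and Bolin and Lindgren (2013) compare the covariance errors of single level Markov approximations numerically. Sikorski et al. (2024) study the periodic variance artifacts of LatticeKrig and their removal by normalization. The fact that a space generated by one compactly supported function has no extra translation invariance is known from Aldroubi et al. (2010). Theorem 3.1 can be viewed as a quantitative version for a sum over many scales. Bolin et al. (2024a, 2024b) approximate Matérn fields by sums of $n$ Markov fields, on a common mesh or on an interval. For $\nu<1$ the planar upper bound of Bolin et al. (2024a) contains the factor $\exp(-2\pi\sqrt{\nu n})$. This exponent comes from rational approximation, and our treatment of it (Lemma 4.1) uses the methods of Newman (1964), Ganelius (1976) and Andersson (1980). The new point is that the MR model, with any admissible basis function, cannot improve on it. We know of no earlier description of the limits of (1), and no earlier lower bound on its covariance error that allows all parameters to vary.

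Section 2 defines the model. Section 3 identifies its stationary limits, Section 4 gives rates, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 The spatial model

### 2.1 Basis functions

Throughout, $\phi\ge0$ is a Lipschitz function supported in $[-a,a]^2$, where $a$ is an integer, and $\sum_{j\in\mathbb Z^2}\phi(x-j)>0$ for all $x$. The *standard basis* is the choice of Nychka et al.,

$$\phi(x)=(1-d)_+^6(35d^2+18d+3)/3,\qquad d=|x|/2.5 .$$

Define

$$w_j(x)=\frac{\phi(x-j)}{\sum_i\phi(x-i)},\qquad \chi(x)=\sum_j w_j(x)(j-x).$$

The vector $\chi(x)$ is the displacement from $x$ to the weighted center of the nearby nodes. It is Lipschitz and $\mathbb Z^2$-periodic.

### 2.2 Markov random fields

For $\kappa>0$ let $\boldsymbol B$ be the matrix on $\mathbb Z^2$ with $4+\kappa^2$ on the diagonal and $-1$ for nearest neighbors. The coefficients are stationary with unit variance and precision proportional to $\boldsymbol B^{q+1}$, where $q\ge1$ is a fixed integer. The SAR of Nychka et al. is the case $q=1$. The correlations are

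$$\rho_\kappa(j)=\int_{[-\pi,\pi]^2}e^{ij\cdot\xi}p_\kappa(\xi)\,d\xi,\qquad p_\kappa\propto(\kappa^2+\Lambda)^{-q-1},$$

with $\Lambda(\xi)=4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2)$.

The Matérn correlation is $M_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$. The function $M_\nu(\kappa|z|)$ has spectral density $(\nu/\pi)\kappa^{2\nu}(\kappa^2+|\xi|^2)^{-\nu-1}$ on $\mathbb R^2$. We write $W=M_1$ for the Whittle correlation.

### 2.3 Normalization and the MR process

After normalization to unit variance, a single level has covariance

$$R_\kappa(x,y)=\frac{\sum_{i,j}w_j(x)w_i(y)\rho_\kappa(j-i)}{s_\kappa(x)s_\kappa(y)},$$

where $s_\kappa(x)^2$ is the numerator evaluated at $y=x$. The MR covariance is

$$k(x,y)=\sum_{l=1}^L\alpha_lR_{\kappa_l}(x/h_l,\,y/h_l),\qquad h_l=\delta2^{1-l},\quad\alpha_l\ge0. \tag{2}$$

The overall variance is absorbed into the weights. The spatial domain is $D=[0,1]^2$, and we always assume $0<\delta\le1/2$. For fixed $\delta$, the number $m$ of basis functions that meet $D$ is of order $4^L$.

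To each model we attach the mixture

$$k^\circ(r)=\sum_{l=1}^L\alpha_lM_q(\lambda_lr),\qquad\lambda_l=\kappa_l/h_l .$$

Put $\bar\kappa=\min(\kappa,1)$ and $v(\kappa)=\bar\kappa^2\log(e/\bar\kappa)$, so that $v(\kappa)\le\bar\kappa$. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $\phi$ and $q$, except in Section 4 and its proofs, where they may also depend on $\delta$ and the target covariance.

**Lemma 2.1** *Let $z=x-y$ and $f_\kappa(z)=M_q(\kappa|z|)$. For all $\kappa>0$ and $x,y\in\mathbb R^2$:*

*(a) $p_\kappa\gtrsim\bar\kappa^{2q}$, $\ 0\le\rho_\kappa\le1$, and $1\lesssim s_\kappa\le1$.*

*(b) $R_\kappa(x,y)=f_\kappa(z)+\{\chi(x)-\chi(y)\}\cdot\nabla f_\kappa(z)+O(v(\kappa))$.*

*(c) $|R_\kappa(x,y)-f_\kappa(z)|\lesssim\min(\bar\kappa,|z|^{-1/2})$.*

## 3 Properties of the covariance model

### 3.1 Lattice artifacts do not cancel

Suppose that (2) is stationary. Every level finer than $l$ is unchanged by a shift of $h_l/2$, so the sum of the first $l$ levels must be unchanged too. The half shifts of level $l$ supply four basis functions per cell. The first $l$ levels together supply only about $1+1/4+1/16+\cdots=4/3$. The next theorem makes this conflict quantitative. Norms are taken over $D\times D$.

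**Theorem 3.1** *Let $k$ be given by (2), let $T$ be any bounded measurable function on $[-1,1]^2$, and put $\Delta(x,y)=k(x,y)-T(x-y)$. Then for every level $l$,*

$$\alpha_l\bar\kappa_l^{2q}\lesssim\min\left\{\,l\,\|\Delta\|_\infty,\ h_l^{-2}\|\Delta\|_2\right\}.$$

The constant does not depend on $L$, $\delta$, $T$ or the parameters of the other levels. In a nearly stationary model, therefore, any level that carries appreciable variance has small $\kappa_l$, and Lemma 2.1 shows that it has lost the shape of its basis function.

### 3.2 The stationary limits

For a stationary covariance $T$ and fixed $\delta$, define the best error with $L$ levels by

$$E_L(T)=\inf_{\{\alpha_l\},\{\kappa_l\}}\ \sup_{x,y\in D}|k(x,y)-T(x-y)| .$$

**Theorem 3.2** *For a continuous stationary covariance $T$ the following are equivalent.*

*(1) Some sequence of models (2) with bounded variances converges to $T(x-y)$ in $L^2(D\times D)$. The values of $L$ and $\delta\le1/2$ may vary along the sequence.*

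*(2) There is a finite positive measure $\mu$ on $[0,\infty)$ with*

$$T(z)=\int M_q(\lambda|z|)\,d\mu(\lambda),\qquad z\in[-1,1]^2 .$$

*(3) $E_L(T)\to0$ for every fixed $\delta\le 1/2$.*

We call such a covariance *attainable*. If $T$ is not attainable, then $E_L(T)$ is bounded below by a positive constant that is independent of $L$ and $\delta$. The attainable class is the same for every admissible $\phi$.

**Corollary 3.1** *A Matérn covariance with smoothness $\nu$ is attainable if and only if $\nu\le q$. The covariance of a $q$ times mean square differentiable field is attainable only if it is constant on $[-1,1]^2$.*

For the usual SAR, $q=1$, this excludes the Matérn covariances with $\nu=3/2$ and $\nu=5/2$, and also the Gaussian covariance. Every bounded completely monotone function of distance is attainable, because it is a mixture of exponentials. There is no conflict with Theorem 4.1 of Nychka et al., which concerns the order of decay of the spectrum in a convolution model.

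## 4 Rates of approximation

In this section $q=1$ and $\delta$ is fixed. We write isotropic covariances as functions of distance.

### 4.1 Smoothness below one

Let $0<\nu<1$ and assume that

$$T(r)=\int W(\lambda r)\,d\mu(\lambda), \tag{3}$$

where $\mu$ is a finite positive measure on $[\lambda_0,\infty)$ for some $\lambda_0>0$, and has a density between two positive multiples of $\lambda^{-2\nu-1}$ for large $\lambda$. By (8) below, this covers the Matérn covariances of smoothness $\nu$ and, with $\nu=1/2$, finite positive mixtures of exponentials.

**Theorem 4.1** *For $T$ as in (3) and all large $L$,*

$$L^{-9}e^{-2\pi\sqrt{\nu L}}\lesssim E_L(T)\lesssim L^2e^{-2\pi\sqrt{\nu L}} .$$

In terms of the number of basis functions, the best error is

$$\exp\left\{-(2\pi+o(1))\sqrt{\nu\log_4m}\right\}.$$

The reason for this slow rate is that each level contributes just one term to the mixture, and each additional level quadruples $m$. The number of terms needed is given by the following lemma.

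**Lemma 4.1** *Let $T$ be as in (3) and let $n$ be large.*

*(a) Every sum $\sum_{l=1}^n\alpha_lW(\lambda_lr)$ with $\alpha_l\ge0$ and $\lambda_l>0$ has uniform error $\gtrsim n^{-6}e^{-2\pi\sqrt{\nu n}}$ on $[0,1/2]$.*

*(b) Some such sum has uniform error $\lesssim n^2e^{-2\pi\sqrt{\nu n}}$ on $[0,\infty)$.*

The remedy is to let the terms share a lattice, as Bolin et al. (2024a) do for finite elements.

**Corollary 4.1** *Let $T$ be as in (3). If several independent normalized SAR fields may be placed on one lattice, then $m$ basis functions in total suffice for a uniform error $\lesssim m^{-\min(\nu,1/2)}\log^2m$.*

### 4.2 The Whittle covariance

Here a single level suffices for the upper bound, and the rate is set by the displacement $\chi$.

**Theorem 4.2** *Let $T(r)=W(\lambda_0r)$ with $\lambda_0>0$, and let $L$ be large.*

*(a) If $\chi$ is not constant, then $L^{-\tau}2^{-L}\lesssim E_L(T)\lesssim2^{-L}$ for some $\tau$ depending on $\phi$. This is the case for the standard basis.*

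*(b) If $\chi$ is constant, then $L^{-2}4^{-L}\lesssim E_L(T)\lesssim L4^{-L}$.*

The bilinear hat function has $\chi=0$. For this target it attains the rate $m^{-1}$, up to logarithms, while the much smoother Wendland function attains only $m^{-1/2}$.

## 5 Discussion and Conclusions

The stationary limits of the MR model are determined by its Markov random field and not by its basis function. With the usual SAR the Matérn family divides into three cases. The error decays more slowly than any power of $m$ for $\nu<1$, decays polynomially for $\nu=1$, and stays bounded away from zero for $\nu>1$. To approximate smoother fields one should raise the order $q$. To approximate rough fields to high accuracy one should allow more than one field per lattice.

These results concern the covariance function and are asymptotic. We have not evaluated the limiting error for $\nu>1$. It may be small, and a model can predict well without reproducing the covariance. The proofs use unbounded lattices, normalization level by level, and parameters that are constant over space. They do not cover a fixed finite buffer, the unnormalized model or spatially varying SAR weights. The dimension count is also specific to the plane in that it has no surplus on the line, where both densities equal two.

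## Appendix

The two lemmas are proved at the end and do not depend on the theorems.

### Proof of Theorem 3.1

Fix $l$ and measure distance in units of $h_l$, so that $D$ contains $[0,2^l]^2$. Let $b=2a+2$, and let $n$ be the largest integer with $n^2\le l$ and $b(n-1)+2\le2^l$. Then $n\ge1$ and $l\lesssim n^2$. Let $U$ be the union of the $n^2$ unit cells

$$bi+[0,1]^2,\qquad i\in\{0,\dots,n-1\}^2 .$$

Then $U+[0,1]^2$ lies in the rescaled domain. We identify kernels with operators on $L^2(U)$.

*Step 1: near invariance.* Let $J$ be an integer to be chosen, and put $G=2^{-J-1}\mathbb Z^2$. Let $A$ be the sum of the terms of (2) with index at most $l+J$. Both $T(x-y)$ and the remaining terms of (2) are unchanged when $x$ and $y$ are shifted by the same $u\in G$. Hence

$$A(x+u,y+u)-A(x,y)=\Delta(x+u,y+u)-\Delta(x,y).$$

Let $\bar A$ be the average of $A(x+u,y+u)$ over the $4^{J+1}$ points $u\in G\cap[0,1)^2$. The operator norm is at most the Hilbert–Schmidt norm, and $U$ has area $n^2\le l$. Therefore

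$$\|\bar A-A\|_{\rm op}\le2\min\left\{\,l\|\Delta\|_\infty,\ h_l^{-2}\|\Delta\|_2\right\}, \tag{4}$$

where the norms of $\Delta$ are in the original units.

*Step 2: the rank of $A$.* A square of side $S$ meets at most

$$(2^{i-l}S+2a+1)^2\le\tfrac32\,4^{i-l}S^2+3b^2$$

basis functions of level $i$. For $l\le i\le l+J$, apply this to each cell. For $i<l$, apply it to a square of side $bn$ that contains $U$. Summing and using $l\lesssim n^2$ gives

$$\operatorname{rank}A\le n^2\{2\cdot4^J+C(J+1)\},$$

where $C$ depends only on $a$. Now fix $J$, depending only on $a$, so that $N=(2^{J+1}-1)^2$ exceeds the expression in braces. Then

$$\operatorname{rank}A<n^2N. \tag{5}$$

*Step 3: a lower bound for $\bar A$.* Put $\psi=w_0/s_{\kappa_l}$. Because $s_{\kappa_l}$ is periodic, the normalized basis functions of level $l$ are the integer translates of $\psi$. By Lemma 2.1(a) and Parseval's identity, the correlation matrix of their coefficients dominates a constant times $\bar\kappa_l^{2q}I$. All other levels are positive semidefinite. So, in the order of quadratic forms,

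$$\bar A\gtrsim\alpha_l\bar\kappa_l^{2q}H,\qquad H(x,y)=\sum_{j\in G}\psi(x-j)\psi(y-j). \tag{6}$$

No translate of $\psi$ meets two cells of $U$. Thus $H$ is a direct sum of $n^2$ copies of its restriction to $[0,1]^2$.

Let $\ell(x)=x_1+\sqrt2x_2$, and let $x^*$ maximize $\ell$ over the support of $\psi$, which is also the support of $\phi$. Choose $N$ points $j\in G$ with $x^*+j\in(0,1)^2$. Their values $\ell(j)$ are distinct. In a nontrivial linear combination of the functions $\psi(\cdot-j)$, take the term with the largest $\ell(j)$. Every other term vanishes on a neighborhood of $x^*+j$, and this term vanishes on no such neighborhood. The $N$ functions are therefore linearly independent on $[0,1]^2$.

Their Gram matrix depends continuously on finitely many values $\rho_{\kappa_l}(j)\in[0,1]$, $j\neq0$. For any values in this compact cube we have $s^2\ge\sum_jw_j^2\gtrsim1$, and the independence argument still applies. The smallest eigenvalue of the Gram matrix is thus bounded below uniformly in $\kappa_l$. It follows that $H$ has at least $n^2N$ eigenvalues that are $\gtrsim1$.

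*Step 4: conclusion.* By (5), the span of the corresponding eigenfunctions contains a unit vector $f$ with $Af=0$. By (6),

$$\alpha_l\bar\kappa_l^{2q}\lesssim\langle\bar Af,f\rangle=\langle(\bar A-A)f,f\rangle\le\|\bar A-A\|_{\rm op},$$

and (4) completes the proof. ∎

### Proof of Theorem 3.2 and Corollary 3.1

Assume (1), with $\sum_l\alpha_l\le\sigma^2$ along the sequence. Fix $x\ne y$ in $D$ and $0<\eta<1/2$. By Lemma 2.1(c), the levels with $h_l<\eta$ contribute $O\{\sigma^2(\eta/|x-y|)^{1/2}\}$ to $k(x,y)-k^\circ(|x-y|)$. There are at most $\log_2(1/\eta)$ other levels. Each contributes at most a constant times

$$\alpha_l\bar\kappa_l=\alpha_l^{1-1/(2q)}\left(\alpha_l\bar\kappa_l^{2q}\right)^{1/(2q)},$$

which tends to zero by Theorem 3.1. Since $\eta$ is arbitrary,

$$k(x,y)-k^\circ(|x-y|)\to0\qquad\text{for }x\neq y. \tag{7}$$

Along a subsequence, the measures with mass $\alpha_l$ at $\lambda_l$ converge weakly on the compact interval $[0,\infty]$. Let $\mu$ be the restriction of the limit to $[0,\infty)$. Because $M_q(\infty)=0$, we get $k^\circ(r)\to\int M_q(\lambda r)\,d\mu(\lambda)$ for each $r>0$. By (7) and bounded convergence, the formula in (2) holds almost everywhere. By continuity it holds everywhere.

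Assume (2). Then $T$ is a uniform limit on $[-1,1]^2$ of finite sums $\sum_{i=1}^n\alpha_iM_q(\lambda_i|z|)$ with $\alpha_i\ge0$ and $\lambda_i>0$. Fix such a sum and assign its terms to the $n$ finest levels, with $\kappa=\lambda h$ on each. Give the other levels weight zero. By Lemma 2.1(c) the additional error tends to zero as $L\to\infty$. This proves (3), and (3) clearly implies (1).

For the corollary, let $\nu<q$. The beta integral gives

$$(1+u)^{-\nu-1}\propto\int_1^\infty(t-1)^{q-\nu-1}(t+u)^{-q-1}\,dt .$$

Taking $u=|\xi|^2$ and $t=\lambda^2$ and applying the Fourier transform,

$$M_\nu(r)=C_{\nu,q}\int_1^\infty M_q(\lambda r)\,(\lambda^2-1)^{q-\nu-1}\lambda^{1-2q}\,d\lambda,\qquad C_{\nu,q}>0. \tag{8}$$

So the Matérn covariances with $\nu\le q$ are attainable. Conversely, a mixture with $\mu(0,\infty)>0$ has an infinite spectral moment of order $2q$, and so it is not $2q$ times differentiable at the origin. The covariance of a $q$ times mean square differentiable field has these derivatives, and so does a Matérn covariance with $\nu>q$. ∎

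### Proof of Theorem 4.1 and Corollary 4.1

We begin with an estimate for any isotropic target. Suppose that a model has uniform error $\epsilon\le1$, so that $\sum_l\alpha_l\lesssim1$. Theorem 3.1 gives

$$\sum_l\alpha_l\bar\kappa_l^2\lesssim L^2\epsilon. \tag{9}$$

If $\kappa\ge4^{-L}$ then $v(\kappa)\lesssim L\bar\kappa^2$, and otherwise $v(\kappa)\lesssim L16^{-L}$. Hence

$$\sum_l\alpha_lv(\kappa_l)\lesssim\eta:=L^3\epsilon+L16^{-L}.$$

Let $\boldsymbol e$ be a unit vector with nonnegative coordinates, let $0\le r\le1/2$, and let $y\in[0,\delta]^2$. Lemma 2.1(b) gives

$$T(r)=k^\circ(r)-F(y)+O(\eta),$$

where

$$F(y)=\sum_lb_l\,\boldsymbol e\cdot\left\{\chi\Big(\frac{y+r\boldsymbol e}{h_l}\Big)-\chi\Big(\frac y{h_l}\Big)\right\},\qquad b_l=\alpha_l\kappa_l|W'(\lambda_lr)| .$$

Each $h_l$ divides $\delta$, so $F$ has mean zero over $[0,\delta]^2$. Averaging, and then subtracting the average, yields

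$$|T(r)-k^\circ(r)|\lesssim\eta,\qquad|F(y)|\lesssim\eta. \tag{10}$$

The lower bound in Theorem 4.1 follows from the first of these inequalities and Lemma 4.1(a) with $n=L$.

For the upper bound, take the $n$-term sum of Lemma 4.1(b) as $k^\circ$, and call its error $\epsilon_n$. Place its terms on lattices of spacing at most $h\le1/2$. We have

$$\min(u,1)\lesssim\int_1^\infty\{1-W(ut)\}t^{-2}\,dt,$$

and (3) implies $T(0)-T(r)\lesssim\min(r^{2\nu},1)$. By Lemma 2.1(c), the total error is at most a constant times

$$\epsilon_n+\int_1^\infty\{k^\circ(0)-k^\circ(ht)\}t^{-2}\,dt\ \lesssim\ \epsilon_n+h^{\min(2\nu,1)}\log(1/h). \tag{11}$$

Use the $n=L-\lceil C\sqrt L\rceil$ finest levels, so that $h\le2^{-C\sqrt L}$. If $C$ is large enough, the second term in (11) is negligible. Since $\sqrt n=\sqrt L-O(1)$, the upper bound follows.

For Corollary 4.1, place $n=\lceil C\log^2(1/h)\rceil$ terms on one lattice of spacing $h$, with $C$ large enough that $\epsilon_n\lesssim h$. Then $m$ is of order $h^{-2}\log^2(1/h)$, and (11) gives the stated bound. ∎

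### Proof of Theorem 4.2

The upper bounds follow from Lemma 2.1(b) and (c), using only level $L$ with $\kappa_L=\lambda_0h_L$. For the lower bounds we may therefore assume $\epsilon\lesssim2^{-L}$, so that $\eta\to0$.

By (10), $k^\circ(1/4)-k^\circ(1/2)\gtrsim1$. The function $W(\lambda/4)-W(\lambda/2)$ tends to zero as $\lambda\to0$ and as $\lambda\to\infty$, and the total weight is bounded. So there is a fixed compact interval $I\subset(0,\infty)$ with

$$\sum_{\lambda_l\in I}\alpha_l\gtrsim1. \tag{12}$$

These levels have $\bar\kappa_l\gtrsim2^{-L}$. Together with (9), this proves (b).

Suppose now that $\chi$ is not constant, and let $\hat\chi$ denote its Fourier coefficients. Choose $j\in\mathbb Z^2\setminus2\mathbb Z^2$ such that $\hat\chi(2^ij)\ne0$ for some $i\ge0$. Choose $\boldsymbol e$ near a coordinate axis so that $|j\cdot\boldsymbol e|\ge2/3$ and the numbers $\beta_i=\boldsymbol e\cdot\hat\chi(2^ij)$ are not all zero. Set $r=\delta/(3|j\cdot\boldsymbol e|)\le1/4$.

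For $i\ge1$, the Fourier coefficient of $F$ at frequency $2\pi j/h_i$ is

$$\left(e^{\pm2\pi\sqrt{-1}\,2^{i-1}/3}-1\right)\sum_{l\le\min(i,L)}b_l\beta_{i-l}.$$

The first factor has modulus $\sqrt3$ for every $i$. Put $b(\zeta)=\sum_lb_l\zeta^l$ and $\beta(\zeta)=\sum_{i\ge0}\beta_i\zeta^i$. Bessel's inequality and (10) show that the $L^2$ norm of $b\beta$ on the unit circle is $O(\eta)$.

Because $\chi$ is Lipschitz, $|\beta_i|\lesssim2^{-i}$. Thus $\beta$ is analytic in $|\zeta|<2$ and vanishes to some finite order $t\ge0$ at $\zeta=1$. Because $b_l\ge0$, we have $|b(\zeta)|\ge b(1)/2$ on the arc $|\arg\zeta|\le1/L$. Integrating over this arc gives $b(1)\lesssim L^{t+1/2}\eta$. On the other hand, $W'<0$ on $(0,\infty)$, so (12) gives $b(1)\gtrsim2^{-L}$. This proves the lower bound in (a).

For the standard basis, $\chi(0)=0$ by symmetry. If $\chi$ were constant, then $\sum_j(j-x)\phi(x-j)$ would vanish identically. Near $x=0$, every term with $j\ne0$ is real analytic, since no node lies at distance $2.5$ from the origin. The term with $j=0$ is not analytic, since the coefficient of $d^5$ in the Wendland polynomial is $-448/3$. So $\chi$ is not constant. ∎

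### Two supporting lemmas

**Proof of Lemma 2.1** On $[-\pi,\pi]^2$ we have

$$4|\xi|^2/\pi^2\le\Lambda\le\min(|\xi|^2,8),\qquad|\xi|^2-\Lambda\le|\xi|^4/12 .$$

(a) The normalizing integral of $p_\kappa$ is $O\{\min(\kappa^{-2q},\kappa^{-2q-2})\}$, which gives the bound on $p_\kappa$. The Neumann series shows that $\boldsymbol B^{-1}$ has nonnegative entries, so $\rho_\kappa\ge0$. Hence $1\ge s_\kappa^2\ge\sum_jw_j^2\ge(2a+1)^{-2}$.

(b) For $\kappa\ge1$ all terms are bounded, because $\chi$ is Lipschitz and $rM_q'(r)$ is bounded. Let $\kappa\le1$, and let $S_\kappa$ be the spectral density of $f_\kappa$. Replacing $|\xi|^2$ by $\Lambda$ changes $S_\kappa$ by $O\{\kappa^2/(\kappa^2+|\xi|^2)\}$ on $[-\pi,\pi]^2$. The mass of $S_\kappa$ outside this square is $O(\kappa^2)$. Thus $p_\kappa$, extended by zero, is within $O(v(\kappa))$ of $S_\kappa$ in $L^1$, and

$$\rho_\kappa(j)=f_\kappa(j)+O(v(\kappa)).$$

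Also $\int\min(|\xi|,|\xi|^2)S_\kappa(\xi)\,d\xi\lesssim v(\kappa)$. Expanding the exponential in the spectral representation gives, uniformly in $z$ and for $|u|\le3a$,

$$f_\kappa(z+u)=f_\kappa(z)+u\cdot\nabla f_\kappa(z)+O(v(\kappa)).$$

Take $u=(j-x)-(i-y)$ and average with the weights $w_j(x)w_i(y)$. This proves the expansion for the numerator of $R_\kappa$. At $x=y$ it gives $s_\kappa^2=1+O(v(\kappa))$, and by (a) we may divide.

(c) The bound by $\bar\kappa$ follows from (b) and $|\nabla f_\kappa|\lesssim\kappa$ when $\kappa\le 1$, and is trivial otherwise. For the other bound we may assume that $|z|$ is large and $\kappa\ge|z|^{-1/2}$. Each partial derivative of $\Lambda$ is at most $2\sqrt\Lambda$ in modulus, so $|\nabla p_\kappa|\lesssim p_\kappa/\kappa$. Integration by parts gives $\rho_\kappa(j)\lesssim1/(\kappa|j|)$. Hence $R_\kappa(x,y)$ and $f_\kappa(z)$ are both $O\{1/(\kappa|z|)\}=O(|z|^{-1/2})$. ∎

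**Proof of Lemma 4.1(a)** Let $\sigma$ be the signed measure obtained from $\mu$ by subtracting mass $\alpha_l$ at each $\lambda_l$. Put $H(r)=\int W(\lambda r)\,d\sigma(\lambda)$, and suppose that $|H|\le\epsilon\le1$ on $[0,1/2]$. Then $\sigma$ has bounded total variation and $|H|\lesssim1$ everywhere. Formula (8) with $\nu=1/2$ and $q=1$ gives

$$Y(t):=\int e^{-\lambda t}\,d\sigma(\lambda)=\frac2\pi\int_t^\infty\frac{t\,H(r)}{r\sqrt{r^2-t^2}}\,dr .$$

For $t\le1/8$, the part of the integral with $r\le1/2$ is at most $\epsilon$ in modulus. The remaining part is analytic and bounded in the disc $|t|\le1/4$. Let $P$ be its Taylor polynomial of degree $n-1$. Then

$$|Y-P|\lesssim\epsilon+2^{-n}\ \ \text{on }(0,1/8],\qquad|Y-P|\lesssim(8t)^n\ \ \text{on }[1/8,\infty). \tag{13}$$

Set $A=200n$ and $A'=Ae^n$, and define $f$ and its inverse Laplace transform $u$ by

$$f(\lambda)=\Big(\frac{A'}{\lambda+A'}\Big)^2\Big(\frac\lambda{\lambda+A}\Big)^n\prod_{l=1}^n\Big(\frac{\lambda-\lambda_l}{\lambda+\max(\lambda_l,A)}\Big)^2=\int_0^\infty e^{-\lambda t}u(t)\,dt .$$

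On the imaginary axis, each of the $3n+2$ linear fractional factors has modulus at most $1$ and total variation at most $2\pi$. Fourier inversion gives $|u(t)|\lesssim\min(A',n/t)$, and so $\int_0^{1/8}|u|\lesssim n^2$.

On the line $\operatorname{Re}\lambda=-A/2$, each of the last $3n$ factors has modulus at most $5$. Shifting the contour gives $|u(t)|\lesssim5^{3n}A'e^{-100nt}$. Using $(8t)^n\le e^{8nt}$, we obtain $\int_{1/8}^\infty|u(t)|(8t)^n\,dt\lesssim2^{-n}$.

The zero of $f$ at the origin makes $u$ orthogonal to $P$, and $f(\lambda_l)=0$ for every $l$. By (13),

$$\int f\,d\mu=\int f\,d\sigma=\int_0^\infty u\,(Y-P)\,dt\lesssim n^2(\epsilon+2^{-n}). \tag{14}$$

Now $f\ge0$ on $[0,\infty)$. On $[nA,A']$ we have $f\gtrsim\Pi^2$, where $\Pi(\lambda)=\prod_l(\lambda-\lambda_l)/(\lambda+\lambda_l)$. Write $\lambda=nAe^s$ for $0\le s\le S=\pi\sqrt{n/\nu}$. This range lies in $[nA,A']$ when $n$ is large. Since $\int_{\mathbb R}\log|\tanh(s/2)|\,ds=-\pi^2/2$, Jensen's inequality gives

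$$\int f\,d\mu\gtrsim n^{-4\nu}\int_0^S\Pi^2e^{-2\nu s}\,ds\ge n^{-4\nu}S\exp\Big(-\frac{\pi^2n}S-\nu S\Big)=n^{-4\nu}Se^{-2\pi\sqrt{\nu n}} .$$

Comparison with (14) proves (a). ∎

**Proof of Lemma 4.1(b)** We use Ganelius's inequality in the form of Tanaka et al. (2016, Theorem 4.2). For $\nu>0$ and large $n$ there are positive numbers $a_1,\dots,a_n$ with

$$\max_{0\le s\le1}s^\nu\prod_{i=1}^n\Big|\frac{s-a_i}{s+a_i}\Big|\le C_\nu e^{-\pi\sqrt{\nu n}} .$$

Put $Q(x)=\prod_i(x+1/a_i)$ and $\Pi(x)=\prod_i(x-1/a_i)/Q(x)$. Then

$$\Pi(x)^2\lesssim\min\left(1,\ x^{2\nu}e^{-2\pi\sqrt{\nu n}}\right),\qquad x\ge1. \tag{15}$$

By scaling we may take $\lambda_0=1$. Discarding the mass of $\mu$ above $e^n$ costs $O(e^{-2\nu n})$. Let $\gamma=1-n^{-1/2}$, and let $\tilde\mu$ be the image of the remaining measure under $x=\lambda^{1/\gamma}$. It is supported in $[1,e^{2n}]$. For $\lambda\le e^S$, with $S$ as above, we have $x\lesssim\lambda$. Splitting the integral at $\lambda=e^S$ and using (15),

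$$\int\Pi^2\,d\tilde\mu\lesssim\sqrt n\,e^{-2\pi\sqrt{\nu n}}. \tag{16}$$

Fix $r\ge0$ and let $f(\zeta)=W(r\zeta^\gamma)$. The inequality $|K_1(z)|\le K_1(\operatorname{Re}z)$ gives $|W(z)|\le|z|/\operatorname{Re}z$. So $f$ is analytic in the right half plane, and is continuous and bounded by $\sqrt n$ on its closure. Apply the residue theorem in this half plane to

$$\frac{(x+1)f(\zeta)}{(\zeta-x)(\zeta+1)\Pi(\zeta)^2}.$$

Since $|\Pi|=1$ on the imaginary axis, we obtain a polynomial $P$ of degree at most $2n$ such that, for $1\le x\le e^{2n}$,

$$\Big|f(x)-\frac{P(x)}{Q(x)^2}\Big|\le\Pi(x)^2\,\frac{\sqrt n}{2\pi}\int_{\mathbb R}\frac{(x+1)\,d\omega}{\sqrt{(\omega^2+x^2)(\omega^2+1)}}\lesssim n^{3/2}\,\Pi(x)^2. \tag{17}$$

The Gauss rule with $n+1$ nodes for the measure $Q^{-2}d\tilde\mu$ yields a rule for $\tilde\mu$ that does not depend on $r$. It has positive weights $\alpha_l$ and nodes $x_l\in[1,e^{2n}]$, and it integrates both $P/Q^2$ and $\Pi^2$ exactly. By (16) and (17),

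$$\Big|\int f\,d\tilde\mu-\sum_l\alpha_lW(rx_l^\gamma)\Big|\lesssim n^{3/2}\int\Pi^2\,d\tilde\mu\lesssim n^2e^{-2\pi\sqrt{\nu n}} .$$

Take $\lambda_l=x_l^\gamma$, and replace $n$ by $n-1$ to obtain a sum with $n$ terms. ∎
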